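# Limits of Privacy Amplification for the Gaussian Mechanism via Convex-Cell Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (2024) showed that rectifying or sign-compressing the output of the Gaussian mechanism greatly amplifies privacy at favorable inputs, and suggested studying other compression schemes. We determine, up to a factor $O(\sqrt{\log d})$, how much amplification can hold at all inputs at once for non-constant deterministic maps on $\mathbb R^d$ with convex cells. This class contains rectification onto any closed set, nearest-neighbor quantization, top-$k$ and linear sketches. In the supremum over inputs and directions, every such map retains at least a $1/(20\sqrt d)$ fraction of the Gaussian mechanism's Fisher information. An explicit sparsifier in the class retains at most $(2+o(1))\sqrt{\ln d/d}$. The same orders hold for Rényi differential privacy of any fixed order when the $L_2$ sensitivity is at most the noise scale. Bounded support achieves much less: rectification onto any compact set with at least two points retains at least $2/\pi$, which the stochastic sign attains.

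## 1 Introduction

Differential privacy (DP) is preserved by post-processing, and post-processing that discards information may improve it. Hu et al. (2024) quantified this effect for the Gaussian mechanism using two data-dependent notions, per-instance DP and Fisher information loss (FIL). If a noisy scalar is clipped to an interval or replaced by its sign, the leakage tends to zero as the input moves into the tail.

These gains depend on the input. At the origin, the sign still carries a $2/\pi$ fraction of the Gaussian mechanism's Fisher information. Higher dimensions offer many more support sets and rounding rules, and one might hope that some of them have no unfavorable inputs. Such a rule would amplify ordinary worst-case DP, so its guarantee could be published without further privacy cost.

We study this question for deterministic maps whose *cells*, the preimages of single outputs, are convex. The rectification, sign and quantization maps of Hu et al. all have this property. The *amplification factor* of a map is the Gaussian mechanism's Fisher information divided by the largest Fisher information that remains, over all inputs and directions. Table 1 summarizes the results.

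| Non-constant deterministic post-processing | Best amplification factor |
|---|---|
| Nearest point in a compact set | exactly $\pi/2$ |
| Finitely many convex cells | exactly $\pi/2$ |
| Nearest point in a full-rank lattice | $O(\log^2 d)$ |
| Arbitrary convex cells | between $(\frac12-o(1))\sqrt{d/\ln d}$ and $20\sqrt d$ |

*Table 1: Amplification that holds at every input in $\mathbb R^d$.*

**Contributions.**

1. We prove that no non-constant map with convex cells has amplification factor above $20\sqrt d$. No utility assumption is needed. We also prove a corresponding bound for Rényi DP with $L_2$ sensitivity at most the noise scale.
2. We construct a map with box-shaped cells that attains these limits up to $O(\sqrt{\log d})$, for FIL and for each fixed Rényi order.
3. We show that compressing too much prevents amplification. With countably many convex cells, a factor $A>20$ requires output entropy $\Omega(A)$ at some input. Entropy $O(A\log^2A)$ suffices in sufficiently high dimension.
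4. We show that no compact support with at least two points, in any dimension, gives the rectified Gaussian mechanism a better worst-case guarantee than the scalar stochastic sign. This holds for FIL and for Rényi DP with $L_2$ sensitivity. For these mechanisms, gains beyond those of the sign must depend on the input.

## 2 Background & Related Work

We consider a query value $\theta\in\mathbb R^d$ and a mechanism with output law $P_\theta$. The model case is a sum of gradients clipped to Euclidean norm $c$. Every $\theta$ is then the value of some dataset, and adding a record moves $\theta$ by an arbitrary $v$ with $|v|\le c$. We write $N$ for a standard Gaussian vector, $\gamma$ for its law, and $\phi,\Phi$ for the scalar Gaussian pdf and cdf.

### 2.1 Differential Privacy (DP)

**Definition 2.1** (Mironov, 2017; Wang, 2019). For $\alpha>1$, the per-instance Rényi DP (RDP) loss at $\theta$ is $\sup_{|v|\le c}D_\alpha(P_\theta\|P_{\theta+v})$, where $D_\alpha$ is the Rényi divergence. Its supremum over $\theta$ is the ordinary RDP parameter $\epsilon_\alpha$.

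The Gaussian mechanism $\theta+\sigma N$ has $\epsilon_\alpha=\alpha c^2/(2\sigma^2)$. Hu et al. use $L_\infty$ clipping for their RDP accounting. Under $L_\infty$ clipping, deleting fixed coordinates already reduces $\epsilon_\alpha$. Under the $L_2$ clipping considered here it does not, because a record can concentrate on a coordinate that is kept.

### 2.2 Fisher Information Loss (FIL)

**Definition 2.2** (Hannun et al., 2021). Let $\mathcal I(\theta)$ be the Fisher information matrix of $P_\theta$. The FIL at $\theta$ is $\eta(\theta)=\|\mathcal I(\theta)\|_2^{1/2}$.

For a sum, this is the FIL of each summand. The Gaussian mechanism has $\mathcal I(\theta)=\sigma^{-2}I_d$.

### 2.3 Compression and Privacy

The stochastic sign is due to Jin et al. (2020). Hu et al. (2024) analyze it together with the rectified and truncated Gaussian mechanisms. Truncation is not a post-processing and is outside our scope. Compression with its own randomness is known to help privacy, through random projections (Zhou et al., 2009) or random sparsification (Chen et al., 2023). For example, releasing one uniformly chosen noisy coordinate divides the Fisher information by $d$.

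Barnes et al. (2020) express the Fisher information of a quantized sample through the centroids of its cells, and bound its trace from above in terms of the number of bits. We use their viewpoint to obtain lower bounds. We know of no earlier worst-case lower bound covering all convex-cell maps or all compact supports.

The closest technical precedent is from query complexity. Benjamini et al. (2005) construct a balanced Boolean function on $n$ uniform bits that a randomized zero-error algorithm evaluates while reading each bit with probability $O(\sqrt{\log n/n})$. They prove an $\Omega(n^{-1/2})$ lower bound by showing that two independent runs must often read a common bit. Our construction adapts their coalescing paths on a cyclic layered graph. We remove the algorithm's coins to obtain a subcube partition, a model more general than decision trees (Kothari et al., 2015). Our lower bound is a geometric counterpart of their intersection argument for cells of arbitrary convex shape.

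## 3 Privacy Mechanisms

**Definition 3.1.** A *convex compressor* is a non-constant Borel map $Q$ from $\mathbb R^d$ to a standard Borel space such that every cell $Q^{-1}(x)$ is convex. The associated mechanism releases $Q(\theta+\sigma N)$. We write $\epsilon_\alpha(Q)$ for its RDP parameter, and set
$$\lambda(Q)=\sigma^2\sup_{\theta\in\mathbb R^d}\|\mathcal I(\theta)\|_2,\qquad \tau(Q)=\sigma^2\sup_{\theta\in\mathbb R^d}\operatorname{tr}\mathcal I(\theta).$$
The amplification factor is $1/\lambda(Q)$.

Cells may have any dimension, and there may be uncountably many. The quantity $\tau(Q)$ measures how many coordinates' worth of information the output can carry.

**Definition 3.2.** For a closed set $\mathcal B\subset\mathbb R^d$ with at least two points, the *rectification* $\Pi_{\mathcal B}(y)$ is the point of $\mathcal B$ nearest to $y$, with ties broken lexicographically.

Each cell of $\Pi_{\mathcal B}$ is an intersection of half-spaces, even when $\mathcal B$ is not convex. A box gives the rectified Gaussian mechanism of Hu et al., and $\{\pm1\}^d$ gives the stochastic sign. A codebook gives vector quantization, and the set of $k$-sparse vectors gives top-$k$.

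Some restriction on the cells is necessary. The map $\lfloor y_1/\Delta\rfloor \bmod 2$ has $\lambda\to0$ as $\Delta\to0$, as its Fourier series shows.

Our last mechanism uses such low-order digits to choose which coordinates to keep. The difficulty is that a convex cell cannot fix the low-order digits of a coordinate without also fixing its high-order digits. A fixed coordinate used as a seed would therefore be exposed. We need a rule under which the kept coordinates certify their own selection.

**Definition 3.3** (Cycle sparsifier). For $d\ge3$, let
$$w=\lfloor\sqrt{d/\ln d}\rfloor,\qquad L=\lfloor d/w\rfloor,\qquad m=wL,\qquad \Delta=\sigma d^{-3}.$$
Arrange the first $m$ coordinates as nodes in $L$ layers of $w$ nodes, with layers indexed by $\mathbb Z_L$. Attach each remaining coordinate to a fixed node. Fix a bijection from $\mathbb Z_m$ to $[w]\times\mathbb Z_L$. On input $y$:

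1. Set $q_i=\lfloor y_i/\Delta\rfloor$. For each node $i$, read $q_i\bmod m$ as a *pointer* to a node in the next layer and a *label* in $\mathbb Z_L$.
2. Let $t_*\in\mathbb Z_L$ be the sum of the labels of all nodes that lie on directed cycles.
3. Let $S$ consist of layer $t_*$, all nodes reachable from it, and the coordinates attached to these nodes.
4. Output $Q_{\rm cyc}(y)=(S,(\Delta q_i)_{i\in S})$.

## 4 Limits of Privacy Amplification

### 4.1 Limits for FIL

**Setup.** By rescaling, all proofs take $\sigma=1$. The score of the output $X=Q(\theta+N)$ is $\mathbb E[N\mid X]$, so
$$\mathcal I(\theta)=\mathbb E\big[\mathbb E[N\mid X]\,\mathbb E[N\mid X]^\top\big]=I_d-\mathbb E\operatorname{Cov}(N\mid X).\tag{1}$$

Our first observation is that one sufficiently large cell forces constant leakage near its boundary.

**Lemma 4.1.** Suppose a cell $K$ of a convex compressor satisfies $\Pr[z+s\sigma N\in K]>1/2$ for some $z$ and $s>1$. Then $\lambda(Q)\ge\frac2\pi(1-1/s)^2$.

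The main theorem also covers compressors with no such cell.

**Theorem 4.2.** Let $Q$ be a convex compressor on $\mathbb R^d$. If $\lambda(Q)<1/20$, then
$$\lambda(Q)\,\tau(Q)\ge\frac1{192}.$$
Consequently, every convex compressor satisfies $\lambda(Q)\ge 1/(20\sqrt d)$.

Both proofs are in Appendix A. The idea is as follows. Since the total information is at most $\tau$, some cell is long in all but about $\tau$ directions. Place the input at the center of this cell. By Lemma 4.1, a noisy input often lands in another cell. That cell is separated from the first by a hyperplane, so it either lies far away or reveals a constant amount about the few short directions. One direction must then receive information of order $1/\tau$.

The product bound shows that a short output cannot be very private at every input.

**Corollary 4.3.** If a convex compressor takes countably many values and has amplification factor $A>20$, then the supremum over $\theta$ of its output entropy is at least $A/384$ nats.

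### 4.2 Limits for RDP

Fisher information describes infinitesimal shifts. The bound extends to shifts as large as the noise scale.

**Theorem 4.4.** For every convex compressor, every $\alpha>1$ and every $0<c\le\sigma$,
$$\epsilon_\alpha(Q)\ge\frac{c^2}{800\,\sigma^2\sqrt d}.$$

The proof is in Appendix B.

### 4.3 Limits for Bounded Support

For bounded support, the dependence on dimension disappears and the constant is exact.

**Theorem 4.5.**

(a) Let $\mathcal B\subset\mathbb R^d$ be compact with at least two points. Then $\lambda(\Pi_{\mathcal B})\ge2/\pi$. For all $\alpha>1$ and $c>0$, the parameter $\epsilon_\alpha(\Pi_{\mathcal B})$ is at least that of the scalar stochastic sign with the same $\sigma$. Both bounds are attained when $\mathcal B$ has two points.

(b) Every convex compressor with finitely many values has $\lambda(Q)\ge2/\pi$.

For $d\ge2$, the inputs that witness (a) can be taken arbitrarily far from $\mathcal B$. The decay of FIL in the tail, which Hu et al. establish for scalar rectification, therefore cannot hold uniformly over directions for any such support in higher dimension.

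Lattice quantizers have unbounded support, but they also fall far short of the $\sqrt d$ limit.

**Proposition 4.6.** There is a universal $\kappa>0$ such that $\lambda(\Pi_\Lambda)\ge\kappa/\ln^2d$ for every full-rank lattice $\Lambda\subset\mathbb R^d$ with $d\ge2$.

These results are proved in Appendices C and D.

## 5 Amplification by the Cycle Sparsifier

**Theorem 5.1.** The map $Q_{\rm cyc}$ is a convex compressor whose cells are products of intervals. Let
$$\delta=\frac1w+\frac{2\ln(L+1)}L+\frac1d=(2+o(1))\sqrt{\frac{\ln d}d}.$$

(a) $\lambda(Q_{\rm cyc})\le\delta$.

(b) For all $\alpha>1$ and $c>0$,
$$\epsilon_\alpha(Q_{\rm cyc})\le\frac1{\alpha-1}\ln\Big(1+\delta\big(e^{\alpha(\alpha-1)c^2/(2\sigma^2)}-1\big)\Big).$$

(c) At every input, the output entropy is $O(\sqrt d\,\ln^{3/2}d)$.

(d) There is a random set $S'$, independent of $N$ and with law independent of $\theta$, that contains every coordinate with the same probability and has the following property. For each $\theta$, the output can be coupled with $(S',(\theta_i+\sigma N_i)_{i\in S'})$ so that, with probability at least $1-1/d$, the sets agree and corresponding values differ by at most $\sigma/d^2$.

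The proof is in Appendix E.

**Tightness.** Part (a) matches Theorem 4.2 up to $O(\sqrt{\log d})$. For fixed $\alpha$ and $c\le\sigma$, part (b) gives $O(\delta c^2/\sigma^2)$, which matches Theorem 4.4 up to the same factor. Applying the sparsifier to $O(A^2\log A)$ coordinates and discarding the rest gives amplification $A$ with entropy $O(A\log^2A)$. Thus Corollary 4.3 is tight up to logarithmic factors.

**Utility.** Part (d) says that the output simulates random coordinate sparsification of the Gaussian mechanism. The construction serves as an extremal example. When the compressor may use its own randomness, ordinary random sparsification is simpler.

## 6 Conclusion & Future Work

Rectification onto a compact set reduces worst-case Fisher information by a factor of at most $\pi/2$. General convex compressors can reach a factor of order $\sqrt{d/\log d}$ and cannot exceed order $\sqrt d$. We have not closed this $\sqrt{\log d}$ gap, which also separates the zero-error bounds in Benjamini et al. (2005). A second question concerns nearest-point maps onto unbounded sets. Theorem 4.2 covers them, but we do not know whether their amplification factors are bounded by a universal constant.

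## A Proof of Theorem 4.2

We abbreviate $\lambda=\lambda(Q)$ and $\tau=\tau(Q)$, and write $B_2$ for the closed unit ball.

*Proof of Lemma 4.1.* We use two facts about convex sets $E,F$ of Gaussian measure at least $1/2$. Log-concavity gives $\gamma((1-r)E+rF)\ge1/2$ for $r\in[0,1]$ (Prékopa, 1971). Gaussian isoperimetry gives $\gamma(E+rB_2)\ge\Phi(r)$ for $r\ge0$ (Borell, 1975).

Translate so that $z=0$, and replace $K$ by its closure. This changes $K$ by a null set, and $K\neq\mathbb R^d$ because $Q$ is non-constant. Since $\gamma(K/s)>1/2$, the origin is interior to $K$. Let $\rho u$, with $|u|=1$, be a nearest boundary point. Then
$$\rho B_2\subset K\subset\{y:\langle u,y\rangle\le\rho\}.$$
The smooth function $G(t)=\gamma(K-tu)$ has $G(0)>1/2\ge G(\rho)$. Choose $t\in(0,\rho]$ with $G(t)=1/2$.

Put $\beta=1-1/s$. For $r\in(0,1)$, convexity gives
$$(1-r)(K-tu)+r(K/s)+r\beta\rho B_2\ \subset\ K-(1-r)tu.$$
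The two facts imply $G((1-r)t)\ge\Phi(r\beta\rho)\ge\Phi(r\beta t)$. Letting $r\to0$ yields $-G'(t)\ge\beta/\sqrt{2\pi}$. Membership in the cell is a function of the output, so
$$u^\top\mathcal I(tu)\,u\ge\frac{G'(t)^2}{G(t)(1-G(t))}\ge\frac2\pi\beta^2.\qquad\blacksquare$$

**A random input.** For a center $\theta_0$ and a radius $R>0$, let
$$W\sim\mathcal N(\theta_0,R^2I_d),\qquad Y=W+N,\qquad X=Q(Y),\qquad g=\mathbb E[N\mid W,X],$$
where $N$ is independent of $W$. By (1),
$$\mathbb E[g\mid W]=0,\qquad \mathbb E[gg^\top]=\mathbb E\,\mathcal I(W).\tag{2}$$
With $a=R^2/(1+R^2)$, Gaussian regression gives
$$W-\theta_0=a(Y-\theta_0)+\sqrt a\,Z,\tag{3}$$
where $Z$ is standard Gaussian and independent of $Y$.

Fix regular conditional laws given $X$. For almost every $x$, conditionally on $X=x$, the vector $Y$ lies in $Q^{-1}(x)$ and has finite second moment, while $Z$ remains standard Gaussian and independent of $Y$. We consider only such $x$. The conditional computations below are made under this law, so they hold for all directions $u$ simultaneously.

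The next lemma finds a cell that is long in most directions. It is a one-sided version of the integration by parts behind the inequality of Van Trees (1968).

**Lemma A.1.** For every $R>0$ there are a cell $K$, a point $z$ in its closure, and a matrix $J\succeq0$ with $\operatorname{tr}J\le\tau+d/R^2$, such that the following holds. If $|u|=1$ and $t=\sup_{y\in K}\langle u,y-z\rangle$ is finite, then
$$uu^\top\preceq24\,(t^2+\tfrac14)\,J.$$

*Proof.* Take $\theta_0=0$. Equation (3) gives $Z/\sqrt a=W/R^2-N$. Define
$$\ell=\mathbb E[Z\mid W,X]/\sqrt a=W/R^2-g.$$
By (2), $\mathbb E|\ell|^2\le d/R^2+\tau$. Hence some $x$ has the property that $J=\mathbb E[\ell\ell^\top\mid X=x]$ satisfies the trace bound. Condition on $X=x$ for the rest of the proof, and let $K=Q^{-1}(x)$ and $z=\mathbb EY$.

Given $u$ and $t$, put $b=\langle u,z\rangle+t$ and
$$\xi=\langle u,W\rangle-ab=-a\,(b-\langle u,Y\rangle)+\sqrt a\,\langle u,Z\rangle.$$
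The variable $b-\langle u,Y\rangle$ is nonnegative and has mean $t$. Thus $\mu=\mathbb E|\xi|$ satisfies $0<\mu\le t+\sqrt{2/\pi}$.

Let $\psi$ clip its argument to $[-3\mu,3\mu]$. Since $\xi$ is a function of $W$, Gaussian integration by parts in $Z$ gives
$$\mathbb E[\ell\,\psi(\xi)]=a^{-1/2}\,\mathbb E[Z\,\psi(\xi)]=\Pr[|\xi|<3\mu]\;u.$$
The probability is at least $2/3$ by Markov's inequality. Also $\mathbb E\psi(\xi)^2\le3\mu\,\mathbb E|\xi|=3\mu^2$. Cauchy–Schwarz now gives $\frac49\langle u,v\rangle^2\le3\mu^2\,v^\top Jv$ for every $v$, that is, $uu^\top\preceq\frac{27}4\mu^2J$. Finally,
$$\mu^2\le(1+8/\pi)(t^2+\tfrac14),\qquad \tfrac{27}4(1+8/\pi)<24.\qquad\blacksquare$$

We next show that a cell lying on one side of the input is informative.

**Lemma A.2.** Take $\theta_0=z$ and $R=1$, and let $M(x)=\mathbb E[gg^\top\mid X=x]$. Suppose $Q^{-1}(x)\subset\{y:\langle u,y-z\rangle\ge t\}$, where $|u|=1$ and $t\ge0$. Then
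$$u^\top M(x)\,u\ge\tfrac14(t^2+\tfrac14).$$

*Proof.* Condition on $X=x$, and write $g_u=\langle u,g\rangle$ and $Z_u=\langle u,Z\rangle$. The point $W+g=\mathbb E[Y\mid W]$ lies in the given half-space. By (3) with $a=1/2$,
$$g_u\ge t-\tfrac12\langle u,Y-z\rangle-Z_u/\sqrt2.$$
Since $N=\frac12(Y-z)-Z/\sqrt2$, we also have $\mathbb Eg_u=\frac12\mathbb E\langle u,Y-z\rangle$. Taking expectations given $Z$ in the last display therefore yields
$$t-Z_u/\sqrt2\le\mathbb E[g_u\mid Z]+\mathbb Eg_u.$$
Each term on the right has $L^2$ norm at most that of $g_u$. Hence
$$f(t):=\mathbb E(t-Z_u/\sqrt2)_+^2\le4\,\mathbb Eg_u^2.$$
We have $f(0)=1/4$ and $f'(t)=2\,\mathbb E(t-Z_u/\sqrt2)_+\ge2t$, so $f(t)\ge t^2+1/4$. $\blacksquare$

*Proof of Theorem 4.2.* Suppose $\lambda<1/20$. Take $K,z,J$ from Lemma A.1, and consider the experiment of Lemma A.2, in which $Y\sim\mathcal N(z,2I_d)$. Since $\frac2\pi(1-1/\sqrt2)^2>1/20$, Lemma 4.1 gives $\Pr[Y\notin K]\ge1/2$.

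Every other cell $Q^{-1}(x)$ is convex and disjoint from $K$. By the separation theorem, some unit vector $u$ satisfies
$$\inf_{y\in Q^{-1}(x)}\langle u,y-z\rangle\ \ge\ t:=\sup_{y\in K}\langle u,y-z\rangle\ \ge\ 0.$$
As $M(x)\succeq0$, Lemmas A.1 and A.2 give
$$\operatorname{tr}(M(x)J)\ge\frac{u^\top M(x)u}{24(t^2+1/4)}\ge\frac1{96}.$$
By (2), $\mathbb EM(X)\preceq\lambda I_d$. Therefore
$$\frac1{192}\le\mathbb E\operatorname{tr}(M(X)J)\le\lambda\operatorname{tr}J\le\lambda\,(\tau+d/R^2),$$
where $R$ is the radius used in Lemma A.1. Letting $R\to\infty$ proves the product bound.

Since $\tau\le d\lambda$, every convex compressor has $\lambda\ge\min\{1/20,\,(192d)^{-1/2}\}\ge1/(20\sqrt d)$. $\blacksquare$

*Proof of Corollary 4.3.* Fix $\theta$. Suppose the output $x$ has probability $p>0$, and let $v=\mathbb E[N\mid X=x]$. Jensen's inequality gives
$$e^{|v|^2}\le\mathbb E[e^{\langle v,N\rangle}\mid X=x]\le e^{|v|^2/2}/p,$$
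so $|v|^2\le2\ln(1/p)$. By (1), $\operatorname{tr}\mathcal I(\theta)$ is at most twice the output entropy (compare Barnes et al., 2020). Theorem 4.2 gives $\tau\ge A/192$. $\blacksquare$

## B Proof of Theorem 4.4

Let $\epsilon=\epsilon_\alpha(Q)$, and let $p_\theta$ be the density of $P_\theta$ with respect to $P_0$. The Hellinger distance $d_H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$ satisfies $d_H^2\le D_{\rm KL}\le D_\alpha$. Split a segment into steps of length at most $c\le1$. For $|u|=1$ and $t\ge0$, the triangle inequality gives
$$d_H(\theta+tu,\theta-tu)\le\lceil2t/c\rceil\sqrt\epsilon\le(2t+1)\sqrt\epsilon/c.\tag{4}$$

Now double the noise variance. Let $X=Q(\theta+N+N')$, where $N'$ is an independent standard Gaussian, and call its Fisher information $\mathcal I'(\theta)$. By symmetry, the score is $\frac12\mathbb E[N+N'\mid X]=\mathbb E[N'\mid X]$. Thus
$$u^\top\mathcal I'(\theta)u=\mathbb E\big[\mathbb E[G\mid X]^2\big],\qquad G=\langle u,N'\rangle.$$
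Conditioning also on $N'-Gu$ can only increase this quantity. Absorbing that vector into $\theta$, it suffices to bound, uniformly in $\theta$,
$$V=\int\frac{\big(\int_{\mathbb R}t\,\phi(t)\,p_{\theta+tu}\,dt\big)^2}{\int_{\mathbb R}\phi(t)\,p_{\theta+tu}\,dt}\,dP_0.$$
Write $p_\pm=p_{\theta\pm tu}$, pair $t$ with $-t$, and apply Cauchy–Schwarz:
$$V\le\int_0^\infty t^2\phi(t)\int\frac{(p_+-p_-)^2}{p_++p_-}\,dP_0\,dt\le2\int_0^\infty t^2\phi(t)\,d_H(\theta+tu,\theta-tu)^2\,dt.$$
By (4),
$$V\le\frac\epsilon{c^2}\,\mathbb E[G^2(2|G|+1)^2]=\big(13+8\sqrt{2/\pi}\big)\frac\epsilon{c^2}\le\frac{20\epsilon}{c^2}.$$
Theorem 4.2 at noise variance $2$ gives $\sup_\theta\|\mathcal I'(\theta)\|_2\ge1/(40\sqrt d)$. Hence $\epsilon\ge c^2/(800\sqrt d)$. $\blacksquare$

## C Proof of Theorem 4.5

We show that rectification onto a compact set always reveals an approximate sign at some input.

**Lemma C.1.** Let $\mathcal B$ be compact with at least two points. For every $\zeta>0$ there are an input $\theta$, a unit vector $u$ and a Borel set $T$ such that
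$$\gamma\big(\{y:\Pi_{\mathcal B}(\theta+y)\in T\}\ \triangle\ \{y:\langle u,y\rangle>0\}\big)<\zeta.$$

The proof uses three standard facts (Evans and Gariepy, 1992, Chapters 5–6).

- The partial derivatives of a convex function on $\mathbb R^d$ have locally bounded variation.
- Almost every superlevel set of a function of locally bounded variation has locally finite perimeter.
- If $E$ has locally finite perimeter, its perimeter measure is carried by its reduced boundary. At each point $n$ of the reduced boundary, $t(E-n)$ converges locally in measure to a half-space through the origin as $t\to\infty$. This is De Giorgi's blow-up theorem.

*Proof.* Nearest points are unique almost everywhere, so ties do not matter. We induct on the affine dimension of $\mathcal B$. The nearest point depends only on the projection onto the affine hull, so we may assume that this hull is $\mathbb R^d$.

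If $d=1$, then $\Pi_{\mathcal B}$ is monotone and non-constant. Take $T$ to be a half-line that splits $\mathcal B$, and let $\theta$ be the endpoint of its preimage. For $d\ge2$, let $h(n)=\max_{x\in\mathcal B}\langle n,x\rangle$.

*Case 1: for some $n\ne0$, the set $F$ of maximizers has at least two points.* The point $x_t=\Pi_{\mathcal B}(tn+y)$ minimizes
$$t\,(h(n)-\langle n,x\rangle)+\tfrac12|y-x|^2$$
over $x\in\mathcal B$. Both terms are nonnegative, and the minimum is at most $\frac12\operatorname{dist}(y,F)^2$. Every limit point of $x_t$ as $t\to\infty$ is therefore a nearest point to $y$ in $F$. Hence $\Pi_{\mathcal B}(tn+y)\to\Pi_F(y)$ for almost every $y$.

The set $F$ has smaller affine dimension, so induction provides $\theta,u,T$ for $F$ with error below $\zeta/3$. At a further error below $\zeta/3$, replace $T$ by a small neighborhood of a compact subset of $T$. Choose the radius so that the boundary has probability zero under the law of $\Pi_F(\theta+N)$. By dominated convergence, $\theta+tn$, $u$ and $T$ work for $\mathcal B$ when $t$ is large.

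*Case 2: the maximizer is unique for every $n\ne0$.* Then $h$ is continuously differentiable on $\Omega=\mathbb R^d\setminus\{0\}$. The gradient $\nabla h(n)$ is the maximizer, and it is invariant under positive scaling of $n$. Expanding squared distances shows that
$$\Pi_{\mathcal B}(v+\nabla h(v))=\nabla h(v)\qquad\text{for }v\in\Omega.\tag{5}$$

We have $\partial_1h(-e_1)<\partial_1h(e_1)$. Choose $s$ strictly between these values so that the cone $E=\{v\in\Omega:\partial_1h(v)>s\}$ has locally finite perimeter. Both $E$ and its complement have positive volume, and $\Omega$ is connected. The perimeter of $E$ in $\Omega$ is thus positive, so there is a reduced boundary point $n\ne0$. Consequently $E-tn=t(E-n)$ converges locally in measure to a half-space $H$ through the origin.

Define
$$\theta_t=tn+\nabla h(n),\qquad \Psi_t(y)=y+\nabla h(n+y/t)-\nabla h(n),$$
and let $F_t$ be the set of $y$ for which the first coordinate of $\Pi_{\mathcal B}(\theta_t+y)$ exceeds $s$. On any fixed ball $D$, the following hold for large $t$.

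- By (5), $\Psi_t(y)\in F_t$ if and only if $y\in E-tn$.
- By continuity of $\nabla h$, $\Psi_t$ converges uniformly to the identity.
- By monotonicity of $\nabla h$, $|\Psi_t(y)-\Psi_t(y')|\ge|y-y'|$. In particular, $\Psi_t$ does not decrease volume.

The image of $D\cap H\cap(E-tn)$ under $\Psi_t$ therefore lies in $F_t$, lies within distance $o(1)$ of $D\cap H$, and has volume at least $\operatorname{vol}(D\cap H)-o(1)$. So $F_t$ covers all but $o(1)$ of $D\cap H$. The same argument applies to the complements of $F_t$ and $H$. Thus $F_t\to H$ locally in measure, and $\gamma(F_t\triangle H)\to0$. $\blacksquare$

*Proof of (a).* Apply Lemma C.1 and post-process the output to the indicator of $T$. Let $\zeta\to0$. By Cauchy–Schwarz, the mean of this bit at input $\theta+tu$ tends to $\Phi(t)$ for each fixed $t$, and its derivative at $t=0$ tends to $\phi(0)$. Data processing gives
$$\lambda\ge4\phi(0)^2=\frac2\pi,\qquad \epsilon_\alpha\ge\sup_{|t-t'|\le c}D_\alpha\big(\mathrm{Ber}(\Phi(t))\,\|\,\mathrm{Ber}(\Phi(t'))\big).$$
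The last expression is the RDP parameter of the scalar stochastic sign. If $\mathcal B$ has two points, the mechanism is a scalar stochastic sign. Its Fisher information $\phi(t)^2/(\Phi(t)\Phi(-t))$ has the classical maximum $2/\pi$ at $t=0$. $\blacksquare$

*Proof of (b).* Let $K_1,\dots,K_k$ be the closures of the cells, and choose $y_j\in K_j$. As $r\to\infty$, the sets $(K_j-y_j)/r$ decrease to the recession cone of $K_j$. Their Gaussian measures differ from $\gamma(K_j/r)$ by $o(1)$, and $\sum_j\gamma(K_j/r)=1$. Some recession cone therefore has positive measure, and hence nonempty interior. The corresponding cell contains arbitrarily large balls, so Lemma 4.1 applies for every $s>1$. Let $s\to\infty$. $\blacksquare$

## D Proof of Proposition 4.6

We use the following result of Bizeul and Klartag (2025, Corollary 1.6). If $V$ is a log-concave random vector in $\mathbb R^d$, $d\ge2$, with mean zero and identity covariance, then every norm satisfies $\mathbb E\|N\|\le C\ln d\cdot\mathbb E\|V\|$, where $C$ is universal.

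Let $K$ be the closed Voronoi cell of the origin. It is a symmetric convex body, and so defines a norm $\|\cdot\|_K$. Let $U$ be uniform on $K$, with covariance $\Sigma$, and put $G(\theta)=\Pr[\theta+N\in K]$. The output $x\in\Lambda$ has probability $G(\theta-x)$. Since the translates of $K$ tile space,
$$\frac1{\operatorname{vol}K}\int_K\mathcal I(\theta)\,d\theta=\frac1{\operatorname{vol}K}\int_{\mathbb R^d}\frac{\nabla G\,\nabla G^\top}G\succeq(\Sigma+I_d)^{-1}.$$
The last step is the Cramér–Rao inequality for $G/\operatorname{vol}K$, the density of $U-N$.

We may assume $\lambda\le1/2$. Then $\Sigma\succeq(1/\lambda-1)I_d\succeq I_d/(2\lambda)$. Apply Jensen's inequality, and then the cited result to $V=\Sigma^{-1/2}U$ with the norm $\|\Sigma^{1/2}\cdot\|_K$:
$$\mathbb E\|N\|_K\le\sqrt{2\lambda}\;\mathbb E\|\Sigma^{1/2}N\|_K\le C\sqrt{2\lambda}\,\ln d.$$
If the right side is below $1/4$, Markov's inequality gives $\Pr[2N\in K]>1/2$, and Lemma 4.1 gives $\lambda\ge1/(2\pi)$. Otherwise $\lambda\ge1/(32C^2\ln^2d)$. $\blacksquare$

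## E Proof of Theorem 5.1

**The cells are boxes.** Every node has one outgoing pointer, so there is at least one directed cycle. Every cycle visits every layer. Hence $S$ contains all cycles, and it is closed under following pointers.

Suppose $y'$ has the same quantized values as $y$ on $S=S(y)$. The nodes reachable from layer $t_*(y)$, and their pointers, are then the same for both inputs. Every cycle of either input meets that layer, so the two inputs have the same cycles with the same labels. It follows that $t_*(y')=t_*(y)$ and $S(y')=S$. The cell of $y$ is therefore
$$\{y':\ \Delta q_i\le y_i'<\Delta(q_i+1)\ \text{ for all }i\in S\}.\tag{6}$$

**Uniform residues.** Suppose first that the residues $q_i\bmod m$ are independent and uniform. The labels are then independent of the pointers. The set of cycle nodes is nonempty and depends only on the pointers, so $t_*$ is uniform and independent of the pointers. By symmetry, each node belongs to $S$ with the same probability $p$, and so does each attached coordinate.

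For $0\le k<L$, let $n_k+1$ be the number of nodes of $S$ in layer $t_*+k$. These nodes are the image of layer $t_*$ after exactly $k$ steps, since any longer path passes through layer $t_*$ again. For $k<L-1$, their pointers are independent and uniform. Counting distinct targets gives
$$\mathbb E[n_{k+1}\mid n_k=n]=\sum_{j=1}^n(1-1/w)^j\le w(1-e^{-n/w})\le w\,\frac{2(n/w)}{2+n/w}.$$
Put $a_k=\mathbb En_k/w$. Jensen's inequality gives $a_{k+1}\le2a_k/(2+a_k)$. Since $a_0\le1$, induction gives $a_k\le2/(k+2)$. Therefore
$$p=\frac1{wL}\sum_{k=0}^{L-1}(1+wa_k)\le\frac1w+\frac{2\ln(L+1)}L.$$

**Gaussian inputs and part (d).** Let $U$ be uniform on $\{0,\dots,m-1\}^d$ and independent of $N$, and put $Y'=\theta+N+\Delta U$. The residues of $Y'$ are exactly uniform and independent of $N$. Its quantized values differ from those of the unrounded vector $\theta+N$ by at most $m\Delta\le d^{-2}$ in each coordinate.

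By Pinsker's inequality and convexity, the total variation distance between the laws of $Y'$ and $\theta+N$ is at most $\frac12\sqrt d\,m\Delta\le1/d$. Taking $S'=S(Y')$ proves (d). It also shows that
$$\Pr\nolimits_\theta[i\in S]\le p+1/d\le\delta\qquad\text{for every }\theta\text{ and }i.\tag{7}$$

**Part (a).** Conditionally on a box (6), the coordinates of $N$ are independent, and those outside $S$ have variance one. By (1) and (7),
$$\mathcal I(\theta)\preceq\operatorname{diag}\big(\Pr\nolimits_\theta[i\in S]\big)\preceq\delta I_d.$$

**Part (b).** Let $\nu_a=\mathcal N(a,1)$. For any interval $E$, Jensen's inequality and completing the square give
$$\nu_a(E)^\alpha\,\nu_b(E)^{1-\alpha}\le\int_E\phi(y-a)^\alpha\phi(y-b)^{1-\alpha}\,dy=e^{\alpha(\alpha-1)(a-b)^2/2}\,\nu_{\alpha a+(1-\alpha)b}(E).$$
The equality is the one used in Appendix B of Hu et al. (2024). Fix $|v|\le c$, and put $\beta=\alpha(\alpha-1)c^2/2$ and $\theta'=\theta+(1-\alpha)v$. Multiply the inequality over the constrained coordinates of each box, and sum over boxes:
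$$e^{(\alpha-1)D_\alpha(P_\theta\|P_{\theta+v})}\le\mathbb E_{\theta'}\,e^{\beta\xi},\qquad \xi=\frac1{c^2}\sum_{i\in S}v_i^2\in[0,1].$$
By convexity, $e^{\beta\xi}\le1+\xi(e^\beta-1)$. By (7), $\mathbb E_{\theta'}\xi\le\delta$. This proves (b).

**Part (c).** Let $X_i=q_i$ if $i\in S$, and let $X_i$ be a blank symbol otherwise. Write $p_i=\Pr_\theta[i\in S]\le\delta$. Conditionally on $i\in S$, the mean of $|q_i-\lfloor\theta_i/\Delta\rfloor|$ is at most $(d^3+1)/p_i$. An integer-valued variable with mean absolute value at most $b$ has entropy $O(\ln(2+b))$. Hence $X_i$ has entropy $O(p_i\ln(d/p_i))=O(\delta\ln d)$. The output is determined by $X_1,\dots,X_d$, so its entropy is $O(d\delta\ln d)=O(\sqrt d\,\ln^{3/2}d)$. $\blacksquare$
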